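# Viterbi Training for Dependency Grammars: Near-Tight Hardness and Competitive Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close an efficient initializer can bring Viterbi EM to the global optimum of a bilexical dependency grammar. For projective trees over sentences of at most $n$ words, the best achievable ratio of per-word perplexities is $n$, up to polylogarithmic factors. The familiar harmonic initializer achieves $O(n\log n)$, and achieving $cn/\log^6 n$ is NP-hard for some constant $c>0$. Initializing uniformly over trees can lose a factor $n^{3/2-o(1)}$, even when Viterbi EM is run to convergence. For non-projective trees the dependence on $n$ disappears: we give a polynomial-time initializer with ratio 45 on every corpus. The same separation holds for marginal likelihood, and the projective threshold carries over to the dependency model with valence.

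## 1 Introduction

Unsupervised grammar induction usually relies on local optimization, and its outcome depends on the starting point. Klein and Manning (2004) obtained their results for the dependency model with valence (DMV) with a "harmonic" initializer, which favors short attachments. Spitkovsky et al. (2010) found that Viterbi EM trains the same model well from an uninformed start.

Cohen and Smith (2010) began the theoretical study of this choice. They proved that Viterbi training of probabilistic context-free grammars (PCFGs) is NP-hard, even to approximate within a factor below 2 on a whole sentence. Taking $k$-means++ as their point of comparison, they also showed that uniform initialization optimizes an approximate bound on the log-likelihood. That bound is asymptotic and involves an unknown true grammar.

These results leave the main questions open. Hardness of a factor 2 per sentence is compatible with a negligible loss per word. How much must an efficient method lose? Which initializer loses no more than that? Does grammar induction have a counterpart of $k$-means++?

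We answer these questions for bilexical dependency grammars, and the answer turns on projectivity. With projective trees, a loss of $(1-o(1))\log_2 n$ bits per word is unavoidable unless P = NP. The harmonic initializer attains this bound, while uniform initialization can lose half as much again. With non-projective trees, a constant number of bits per word suffices, although there are far more trees to search. None of the guarantees assumes anything about how the corpus was generated.

We proceed as follows. §2 fixes notation and §3 defines the training problem. §4 proves the hardness result, and §5 extends it to marginal likelihood and the DMV. §6 analyzes initializers for projective trees, and §7 gives the algorithm for non-projective trees. §8 discusses earlier work.

## 2 Background and Notation

A sentence is a string $x=x_1\cdots x_m$ over a vocabulary $\Sigma$, preceded by a root symbol $x_0=\diamond$. We use the following terms.

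- A *tree* $z$ gives each position $j\in\{1,\dots,m\}$ a parent $z(j)\in\{0,\dots,m\}$, without cycles.
- The arc $i\to j$ has *length* $|i-j|$.
- A tree is *projective* if no two arcs cross when drawn above $x_0\cdots x_m$.
- $D(x)$ is the set of admissible trees. It contains the projective trees in the *projective model* and all trees in the *non-projective model*.

Projective trees are the noncrossing spanning trees on $m+1$ points. Their number (Noy, 1998) is

$$T_m=\frac1{2m+1}\binom{3m}{m}=\Theta\!\left((27/4)^m(m+1)^{-3/2}\right),\qquad T_m\le 7^m. \tag{1}$$

The parameters $\theta$ consist of a distribution $\theta(\cdot\mid h)$ on $\Sigma$ for each head $h\in\Sigma\cup\{\diamond\}$. A tree has weight

$$\mathrm{wt}(x,z\mid\theta)=\prod_{j=1}^m\theta(x_j\mid x_{z(j)}). \tag{2}$$

Up to the factor $1/|D(x)|$, this is the probability of drawing $z$ uniformly and then generating each word from its parent. Models of this form were studied by Paskin (2001) for projective trees and by McDonald and Satta (2007) for non-projective trees. Conditioning on direction and adding stop probabilities changes our ratios only by constants (§5).

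## 3 Viterbi Training

**Problem 1.** DepViterbiTrain
**Input:** *a vocabulary $\Sigma$ and a list of sentences, each of length at most $n$, with $N$ tokens in total.*
**Output:** *parameters $\theta$ and a tree $z_x\in D(x)$ for each listed sentence, maximizing*

$$\mathcal L(\theta,\boldsymbol z)=\prod_x \mathrm{wt}(x,z_x\mid\theta). \tag{3}$$

We write OPT for the maximum. Viterbi EM alternates an E-step, which finds the best trees for $\theta$, with an M-step, which sets $\theta$ to the relative frequencies in $\boldsymbol z$.

**Definition 1.** *An algorithm is $\kappa$-competitive if its output always satisfies $\mathcal L(\theta,\boldsymbol z)\ge\kappa^{-N}\,\mathrm{OPT}$. An initializer is $\kappa$-competitive if this holds after one E-step.*

Thus $\kappa$ is a ratio of per-word perplexities, and $\log_2\kappa$ is a loss in bits per word. Neither step of Viterbi EM decreases $\mathcal L$, so the guarantee of an initializer holds for the whole run.

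## 4 Hardness of Approximation

This section concerns the projective model. We reduce from the following problem.

**Problem 2.** Gap-2-to-1$(\eta,R)$
**Input:** *a bipartite multigraph $(V,U,E)$ without isolated vertices, and a two-to-one map $\pi_e:[2R]\to[R]$ for each edge. A labeling $\sigma$ satisfies $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$.*
**Output:** *yes if some labeling satisfies at least a $1-\eta$ fraction of the edges, and no if none satisfies more than an $\eta$ fraction.*

We use two published results.

**Fact A** (Dinur et al., 2018; Khot et al., 2023). *For every $\eta>0$ there is an $R$ for which Problem 2 is NP-hard.*

The influence $\mathrm{Inf}_\ell(f)$ is the expected variance of $f$ over coordinate $\ell$ when the other coordinates are fixed.

**Fact B** (Mossel, 2010, Theorem 1.14 and Proposition 1.15). *Let $(\xi_\ell,\omega_\ell)$, $\ell\le r$, be i.i.d. pairs of bits with full support and correlation in $[0,\rho]$, where $\rho<1$. For every $\epsilon>0$ there is a $\tau\in(0,1)$, independent of $r$, with the following property. If $f_1(\xi)$ and $f_2(\omega)$ take values in $[0,1]$ and have means $\alpha$ and $\beta$, and all influences of $f_2$ are at most $\tau$, then*

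$$\mathbb E[f_1(\xi)f_2(\omega)]\le(\alpha\beta)^{1/(1+\rho)}+\epsilon .$$

Mossel states the bound as a Gaussian quadrant probability. That probability is at most $(\alpha\beta)^{1/(1+\rho)}$ by Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11).

### 4.1 The Reduction

Each sentence will consist of *keys* followed by *payloads*. A payload holds one encrypted query for every key, so an arc from a key to a payload exposes exactly one query. A good labeling lets the grammar recognize one of about $n/\log n$ nested alignments of keys with payloads, which is worth nearly $\ln n$ per word. Without a good labeling, no alignment stands out. Projectivity then prevents the payloads from each choosing a favorite key.

Fix a sufficiently large constant $n$. Throughout, $O(\cdot)$ hides only absolute constants. Set

$$t=\lceil\ln n\rceil,\qquad k=\lfloor n/(t+2)\rfloor,\qquad n'=k(t+2),\qquad \delta=t/k,\qquad p=25t^2\delta .$$

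Then $n/2\le n'\le n$. The parameter $\eta\le1/n$ is chosen in Lemma 3, and $R$ is given by Fact A.

**Queries.** A *random vertex* is the endpoint in $V$ of a uniform edge. A *random center* is a string $\xi\in\{0,1\}^{2R}$ of independent bits with mean $\delta$. Given a vertex $v$ and a center $\xi$, a *query* $(u,y)$ is drawn as follows.

1. Draw independent bits $\omega_\ell$, with mean $1-1/n$ if $\xi_\ell=1$ and mean $p$ otherwise. Let $q\in[p,2p]$ be their mean under a random center.
2. Obtain $\zeta$ from $\omega$ by replacing each bit, with probability $1/n$, by a fresh bit of mean $q$.
3. Draw a uniform edge $e=(v,u)$ at $v$. Let $y=y_e(\zeta)\in\{0,1\}^R$, where $y_\ell$ is the OR of the two bits of $\zeta$ indexed by $\pi_e^{-1}(\ell)$.

The covariance of $\xi_\ell$ and $\omega_\ell$ lies in $[0,\delta(1-q)]$. Their correlation is therefore at most $\sqrt{\delta/q}\le1/(5t)$.

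Let $\nu$ be the distribution of the query for a random vertex and an independent random center. Its probabilities have a common denominator $Q$ of polynomial size, and we take $Q\ge n^{10}$. Choose a prime field $\mathbb F$ with $Q\le|\mathbb F|\le2Q$, and disjoint sets $\mathbb F_{u,y}\subseteq\mathbb F$ of sizes $Q\,\nu(u,y)$.

**Vocabulary.** Let $\Sigma=K\cup C$. A key $h=(i,f)\in K$ consists of an index $i\in[2k]$ and a polynomial $f$ over $\mathbb F$ of degree at most 2. A payload is a tuple $c=(o,s_1,\dots,s_{2k})\in C=\mathbb F^{2k+1}$. Define

$$\mathrm{dec}(h,c)=s_i-f(o).$$

**Sentences.** For $i\in[2k]$ and $j\in[kt]$, define the offset $a(i,j)=i-\lceil j/t\rceil$. A random sentence is generated with fresh randomness at each step:

1. Draw random vertices $v_0,\dots,v_{t-1}$, and a random center $\xi_a$ for every offset $a$.
2. For every $(i,j)$, with $a=a(i,j)$, draw a query $(u,y)$ from $v_{a\bmod t}$ and $\xi_a$. Draw $X_{ij}$ uniformly from $\mathbb F_{u,y}$.
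3. Draw uniform polynomials $f_1,\dots,f_{2k}$ and set $h_i=(i,f_i)$.
4. Draw uniform $o_1,\dots,o_{kt}\in\mathbb F$ and set $c_j=\big(o_j,(X_{ij}+f_i(o_j))_{i\in[2k]}\big)$.
5. Output $x=h_{2k}\cdots h_1\,c_1\cdots c_{kt}$, which has length $n'$.

We measure probabilities against a uniform baseline. Put $w(h,c)=|C|\,\theta(c\mid h)$ for $c\in C$, and $w(h,c)=|K|\,\theta(c\mid h)$ for $c\in K$. The *gain* on a sentence is

$$\gamma(\theta,x)=\max_{z\in D(x)}\sum_{j=1}^{n'}\ln w(x_{z(j)},x_j).$$

It differs from $\max_z\ln\mathrm{wt}(x,z\mid\theta)$ by the constant $2k\ln|K|+kt\ln|C|$. Call $\theta$ *smooth* if $w\ge1/4$ everywhere.

### 4.2 Analysis

**Lemma 2.** *For a yes instance, some smooth $\theta$ satisfies*

$$\mathbb E\,\gamma(\theta,x)\ge n'(\ln n-4\ln t)-O(n).$$

*Proof.* Let $\sigma$ satisfy a $1-\eta$ fraction of the edges. Call a payload $c$ *good* for a key $h$ if $\mathrm{dec}(h,c)\in\mathbb F_{u,y}$ for a query with $y_{\sigma(u)}=1$. At most a $2q\le4p$ fraction of $C$ is good for $h$.

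For a key $h$, let $\theta(\cdot\mid h)$ spread mass $1/2$ uniformly over its good payloads, $1/4$ over $C$, and $1/4$ over $K$. Every other head spreads mass $1/2$ over each of $C$ and $K$. This $\theta$ is smooth, and $w\ge1/(8p)$ on good pairs.

The bits $\xi_a(\sigma(v_{a\bmod t}))$, for $0\le a<k$, are i.i.d. with mean $\delta$ and independent of the vertices. With probability at least $1-e^{-t}\ge1-1/n$, one of them is 1. Let $a$ be the first such offset, or $0$ if there is none. Use the tree with arcs

$$\diamond\to h_{2k}\to\cdots\to h_1,\qquad h_{\lceil j/t\rceil+a}\to c_j\quad(j\in[kt]).$$

This tree is projective.

Suppose the selected bit is 1. The edge behind each payload arc is uniform in $E$, so it is satisfied with probability at least $1-1/n$. The selected bit survives into $\zeta$ with probability at least $1-2/n$. When both events occur, the arc is good. Each payload arc is therefore good with overall probability at least $1-4/n$, and

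$$\mathbb E\,\gamma\ge kt(1-4/n)\ln\frac1{8p}-n'\ln4 .$$

The claim follows from $kt=n'-2k$ and $\ln(1/p)=\ln n-4\ln t-O(1)$. □

For a function $g$ on queries, write

$$g[v,\xi]=\mathbb E[g(u,y)\mid v,\xi],\qquad \bar g(v)=\mathbb E_\xi\, g[v,\xi].$$

**Lemma 3.** *There is an $\eta=\eta(n)>0$ such that, for every no instance and every $g$ with values in $[1,n+1]$,*

$$\Pr_{v,\xi}\big[g[v,\xi]>4\bar g(v)\big]\le2n^{-3}.$$

*Proof.* Take $\tau$ from Fact B with $\rho=1/(5t)$ and $\epsilon=n^{-5}$, and set $\eta=\tau^2/(4n^4)$. Define the $[0,1]$-valued functions

$$\phi_u(y)=\frac{g(u,y)}{n+1},\qquad \phi_v(\zeta)=\mathbb E_{e=(v,u)}\,\phi_u(y_e(\zeta)).$$

For a function $\phi$ of independent bits, with orthogonal Fourier decomposition $\sum_S\phi^S$, let

$$I_\ell(\phi)=\sum_{S\ni\ell}(1-1/n)^{2|S|}\|\phi^S\|_2^2 .$$

In particular, $I_\ell(\phi_v)$ is the $\ell$th influence of $\omega\mapsto\mathbb E[\phi_v(\zeta)\mid\omega]$. The quantity $I_\ell$ is convex in $\phi$. For $[0,1]$-valued $\phi$, we have $I_\ell\le1$ and $\sum_\ell I_\ell\le n$.

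The function $\phi_u^S\circ y_e$ has Fourier support on sets $S'$ with $\pi_e(S')=S$, and such sets have $|S'|\ge|S|$. Hence

$$I_\ell(\phi_u\circ y_e)\le I_{\pi_e(\ell)}(\phi_u).$$

Call $v$ *influential* if $I_\ell(\phi_v)>\tau$ for some $\ell$, and give it such a label $\ell$. By convexity, at least a $\tau/2$ fraction of its edges have $I_{\pi_e(\ell)}(\phi_u)\ge\tau/2$. Label each $u$ uniformly among its at most $2n/\tau$ coordinates with $I_{\ell'}(\phi_u)\ge\tau/2$, if it has any. The expected satisfied fraction is at least $\Pr[v\text{ influential}]\cdot\tau^2/(4n)$. Therefore $\Pr[v\text{ influential}]\le n^{-3}$.

Now fix a vertex $v$ that is not influential. Let $\alpha=\Pr_\xi[g[v,\xi]>4\bar g(v)]$ and $\beta=\bar g(v)/(n+1)\ge n^{-2}$. Suppose $\alpha\ge n^{-3}$, so that $\alpha\beta\ge n^{-5}\ge e^{-5t}$. Apply Fact B to the indicator of this event and to $\mathbb E[\phi_v(\zeta)\mid\omega]$. It gives

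$$4\alpha\beta\le(\alpha\beta)^{1/(1+\rho)}+n^{-5}\le(e+1)\alpha\beta,$$

a contradiction. So $\alpha<n^{-3}$. □

**Lemma 4.** *For a no instance, every smooth $\theta$ satisfies*

$$\mathbb E\,\gamma(\theta,x)\le2n'\ln t+O(n).$$

*Proof.* Let $s$ range over possible parent positions. Write $s_z(j)$ for the position of the parent of $c_j$ in $z$.

*Step 1: arcs into keys, and truncation.* The following facts are immediate from the construction.

- Each payload is uniform on $C$.
- Given $o_j\ne o_{j'}$, the remaining coordinates of $c_j$ and $c_{j'}$ are independent and uniform.
- The pair $(f_i,c_j)$ has density at most 2 relative to the uniform distribution, because $X_{ij}$ is uniform on $Q\ge|\mathbb F|/2$ elements.

Given any other single word, $h_i$ therefore has density at most $4k$ on $K$. So $\mathbb E\,w(x_s,h_i)\le4k$, and Jensen's inequality gives $\mathbb E\max_s\ln w(x_s,h_i)\le\ln(4kn)$. The arcs into keys contribute at most $2k\ln(4kn)=O(n)$.

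For arcs into payloads, put $\hat w=1+\min(w,n)$. Then $\ln w\le\ln\hat w+\ln^+(w/n)$, where $\ln^+=\max(\ln,0)$. Bound the last term by $\ln|C|$ if parent and child are payloads with the same first coordinate, and by $w/n$ otherwise. Its expectation, summed over all pairs $(s,j)$, is at most

$$n^2\left(\frac2n+\frac{\ln|C|}{|\mathbb F|}\right)\le3n .$$

It remains to bound $\mathbb E\max_z\sum_j\ln\hat w(x_{s_z(j)},c_j)$.

*Step 2: passing to conditional means.* Let $\mathcal F$ consist of the vertices, centers and keys. Given $\mathcal F$, the payloads are independent. Define

$$A_{sj}=\mathbb E[\hat w(x_s,c_j)\mid\mathcal F,x_s].$$

For a fixed tree $z$, integrate out the payloads with descendants before ancestors. This gives

$$\mathbb E\prod_j\frac{\hat w(x_{s_z(j)},c_j)}{A_{s_z(j),j}}=1 .$$

Summing over trees, and using Jensen's inequality and Eq. 1, we obtain

$$\mathbb E\max_z\sum_j\ln\frac{\hat w(x_{s_z(j)},c_j)}{A_{s_z(j),j}}\le n\ln7 .$$

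It remains to bound $\mathbb E\max_z\sum_j\ln A_{s_z(j),j}$.

*Step 3: an arc sees at most one query.* Write $A_{sj}=|\mathbb F|^{-1}\sum_oY_o$, where $Y_o$ is the same conditional mean with $o_j=o$. Once the vertices, the centers and $x_s$ are fixed, $Y_o\in[1,n+1]$ depends only on $(f_i(o))_i$.

Condition on the vertices and centers. If $x_s=h_i$, condition also on $f_i$. If $x_s=c_{j'}$, condition also on $o_{j'}$, on $(X_{ij'})_i$ and on $(f_i(o_{j'}))_i$. The values of a random polynomial of degree at most 2 are three-wise independent. So the $Y_o$ are now pairwise independent. By Chebyshev's inequality, $A_{sj}$ exceeds its conditional expectation by more than $1/2$ with probability at most $4(n+1)^2/|\mathbb F|\le n^{-3}$.

If $x_s$ is not a key, then $(f_i(o))_i$ is uniform for all but at most one $o$. The mean of $\hat w(x_s,\cdot)$ over $C$ is at most 2, so the conditional expectation is at most $2+(n+1)/|\mathbb F|\le 5/2$.

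If $x_s=h_i$, every encrypted coordinate other than the $i$th is uniform. The conditional expectation is then $g_{h_i}[v_{a\bmod t},\xi_a]$, where $a=a(i,j)$ and

$$g_h(u,y)=\text{the mean of }\hat w(h,c)\text{ over }\{c\in C:\mathrm{dec}(h,c)\in\mathbb F_{u,y}\}.$$

Put $b_{ir}=\bar g_{h_i}(v_r)\ge1$. The keys are independent of the vertices and centers, so Lemma 3 applies to each $g_{h_i}$. By a union bound, with probability at least $1-3/n$ we have, for all $(s,j)$,

$$A_{sj}\le\begin{cases}5\,b_{i,\,a(i,j)\bmod t}&\text{if }x_s=h_i,\\ 3&\text{otherwise.}\end{cases}$$

The exceptional event contributes at most $3\ln(n+1)$. It remains to bound the expectation of

$$\Phi=\max_z\sum_i\ \sum_{j:\,h_i\to c_j\text{ in }z}\ln b_{i,\,a(i,j)\bmod t}.$$

*Step 4: projectivity.* Given the keys, $b_{i0},\dots,b_{i,t-1}$ are independent. Each has mean $\mathbb E_\nu\, g_{h_i}\le3$, since the sets $\mathbb F_{u,y}$ cover at least half of $\mathbb F$. Put $P_i=\prod_rb_{ir}$ and $S_i=\sum_rb_{ir}$. Then $\mathbb EP_i\le3^t$ and $\mathbb ES_i\le3t$.

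In a given tree, let $J_i\subseteq[kt]$ be the smallest interval containing the payload children of $h_i$. All keys precede all payloads and arcs do not cross, so these intervals are disjoint.

Over any $t^2$ consecutive values of $j$, the residue $a(i,j)\bmod t$ takes each value exactly $t$ times. Write $|J_i|=d_it^2+r_i$ with $0\le r_i<t^2$. Since every $\ln b_{ir}$ is nonnegative, key $h_i$ contributes at most $d_it\ln P_i+r_i\ln S_i$.

Disjointness gives $\sum_id_it\le k$ and $\sum_ir_i\le kt$. Pad the terms $\ln S_i$, each taken $r_i$ times, with zeros to a total of $kt$ terms. Concavity of the logarithm then yields

$$\Phi\le k\ln\sum_iP_i+kt\ln\Big(1+\frac tk\sum_iS_i\Big).$$

By Jensen's inequality,

$$\mathbb E\,\Phi\le k\ln(2k\,3^t)+kt\ln(1+6t^2)\le2n'\ln t+O(n).\qquad\square$$

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $n$, it is NP-hard to be $(cn/\ln^6n)$-competitive for projective* DepViterbiTrain *on sentences of length at most $n$.*

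*Proof.* For fixed $n$, the sampling procedure has polynomially many outcomes, each of at least inverse-polynomial probability. By rounding multiplicities, we can list in deterministic polynomial time a corpus whose empirical distribution is pointwise within a factor $1\pm1/n$ of the sentence distribution.

For smooth $\theta$, the quantity $\gamma+n'\ln4$ is nonnegative. Passing to the corpus changes its mean by a factor $1\pm1/n$, so Lemmas 2 and 4 also hold for the corpus.

Any $\theta$ becomes smooth when mixed with the uniform distributions on $K$ and $C$ in proportions $2:1:1$. This costs at most $\ln2$ per word, so the upper bound holds for all $\theta$.

Thus $(\ln\mathrm{OPT})/N$ lies above one known threshold for yes instances and below another for no instances. The thresholds differ by $\ln n-6\ln t-O(1)$. An algorithm with the stated ratio would distinguish the two cases. □

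## 5 Extensions of the Hardness Result

Ordinary EM addresses a different objective.

**Problem 3.** DepMarginalTrain
**Input:** *as in Problem 1.*
**Output:** *parameters maximizing $\mathcal M(\theta)=\prod_x\sum_{z\in D(x)}\mathrm{wt}(x,z\mid\theta)$.*

Competitiveness is defined as before. In the projective model, Eq. 1 gives

$$\max_{\boldsymbol z}\mathcal L(\theta,\boldsymbol z)\le\mathcal M(\theta)\le7^N\max_{\boldsymbol z}\mathcal L(\theta,\boldsymbol z). \tag{4}$$

The DMV is a PCFG whose derivations are projective trees in which $\diamond$ has one child. It conditions attachments on direction and multiplies in $3|x|-1$ stop-or-continue probabilities.

Given DMV parameters, let $\theta$ average the left and right attachment distributions. Then

$$p_{\rm DMV}(x,z)\le2^{|x|}\,\mathrm{wt}(x,z\mid\theta). \tag{5}$$

Conversely, given $\theta$, use it in both directions and set every stop probability to $1/2$. For trees in which $\diamond$ has one child,

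$$p_{\rm DMV}(x,z)\ge8^{-|x|}\,\mathrm{wt}(x,z\mid\theta). \tag{6}$$

The trees in Lemma 2 are of this kind, and Eq. 4 holds for the DMV as well. Each change of model or objective therefore shrinks the gap by only a constant factor per word. This proves:

**Theorem 6.** *With a smaller constant $c$, Theorem 5 holds for projective* DepMarginalTrain*, and for both Viterbi and marginal-likelihood training of the DMV.*

## 6 Initialization for Projective Trees

Common initializers assign a fractional count to every possible arc and perform one M-step. For each sentence, take weights $\lambda(i,j)>0$ with $\sum_i\lambda(i,j)\le1$ for every $j$. Let $\Lambda(h,c)$ be the total weight of all possible arcs from word $h$ to word $c$ in the corpus. Put $\Lambda(h)=\sum_c\Lambda(h,c)$ and

$$\theta_\lambda(c\mid h)=\Lambda(h,c)/\Lambda(h).$$

### 6.1 Bounding the Objective

**Lemma 7.** *For all parameters $\theta$ and trees $\boldsymbol z$,*

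$$\mathcal L(\theta_\lambda,\boldsymbol z)\ge\mathcal L(\theta,\boldsymbol z)\prod_{i\to j\text{ in }\boldsymbol z}\lambda(i,j).$$

*Proof.* Let $F_{hc}$ count the arcs from $h$ to $c$ in $\boldsymbol z$, and let $F_h=\sum_cF_{hc}$. The total $\Lambda(h,c)$ includes the weights of those $F_{hc}$ arcs. The arithmetic–geometric mean inequality therefore gives

$$\sum_{h,c}F_{hc}\ln\Lambda(h,c)\ge\sum_{h,c}F_{hc}\ln F_{hc}+\sum_{i\to j\text{ in }\boldsymbol z}\ln\lambda(i,j).$$

Since $\sum_h\Lambda(h)\le N=\sum_hF_h$, Gibbs' inequality gives

$$\sum_hF_h\ln\Lambda(h)\le\sum_hF_h\ln F_h .$$

Subtract, and use $\ln\mathcal L(\theta,\boldsymbol z)\le\sum_{h,c}F_{hc}\ln(F_{hc}/F_h)$. □

### 6.2 Choosing the Weights

Write $d=|i-j|$ and $H_n=\sum_{d\le n}1/d$. Let $g\le n$ be the geometric mean of the arc lengths in an optimal solution.

**Theorem 8.** *The following initializers have the stated competitive ratios.*

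| Initializer | $\lambda(i,j)$ | Ratio |
|---|---|---|
| Flat over arcs | $1/\lvert x\rvert$ | $n$ |
| Harmonic | $1/(2H_nd)$ | $2H_ng=O(n\log n)$ |
| Damped harmonic | $1/\big(4d(1+\ln d)^2\big)$ | $4g(1+\ln g)^2$ |

*Proof.* A position has $|x|$ possible parents, and at most two at each distance. Also $\sum_{d\ge1}1/(d(1+\ln d)^2)\le2$. So all three choices satisfy $\sum_i\lambda(i,j)\le1$. Apply Lemma 7 to an optimal solution. For the last row, use concavity of $\ln(1+s)$ in $s=\ln d$. □

By Theorem 5, all three initializers are optimal among polynomial-time algorithms up to polylogarithmic factors in $n$, unless P = NP. The third has a constant ratio whenever $g$ is bounded, and it does not need to know $g$. By Lemma 7 and Eqs. 4–6, the ratios carry over to the DMV with an extra factor 16, and to marginal likelihood with an extra factor 7.

### 6.3 Uniform Initialization

Cohen and Smith's UniformInit draws a uniform tree for each sentence and performs an M-step. We analyze its expected-count form, which is its limit when the corpus is replicated. Here $\lambda(i,j)$ is the probability that a uniform projective tree contains $i\to j$. Ties in the E-step are broken by a fixed order on trees.

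**Theorem 9.** UniformInit *is $O(n^{3/2})$-competitive. On some corpora, Viterbi EM started from* UniformInit *converges to a solution with ratio $n^{3/2-o(1)}$.*

*Proof.* In a sentence of length $m$,

$$T_{d-1}T_{m-d}\le T_m\,\lambda(i,j)\le T_dT_{m-d+1}.$$

For the upper bound, a tree containing the edge $\{i,j\}$ is determined by its restrictions to the two sides of that edge, each including both endpoints. For the lower bound, delete $j$, choose a noncrossing tree on each side, and attach $j$ to $i$ as a leaf. By Eq. 1,

$$\lambda(i,j)=\Theta\!\left(\Big(\frac{m}{d(m-d+1)}\Big)^{3/2}\right). \tag{7}$$

This is $\Omega(n^{-3/2})$, so Lemma 7 gives the first claim.

For the second claim, take $m=n$. By Eq. 7, $\lambda_i=\sum_j\lambda(i,j)=\Theta(1)$ for every $i$. The *spiral* is the projective path $0,1,n,2,n-1,\dots$, whose arcs between words have lengths $n-1,n-2,\dots,1$. Let $B=\lceil e^{\sqrt{\ln n}}\rceil$. For each unordered pair of positions define

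$$B_{ij}=\begin{cases}B&\text{for adjacent words},\\ \lfloor(d(n-d+1)/n)^{3/2}\rfloor&\text{for spiral edges with }d\ge2,\\ 1&\text{otherwise, including pairs with }0.\end{cases}$$

The corpus has one sentence for each assignment of symbols $s_{ij}\in[B_{ij}]$ to the pairs. The word at position $j$ is $(j,(s_{ij})_i)$, and it takes $V_j=\prod_iB_{ij}$ values. UniformInit gives

$$\theta(x_j\mid x_i)=q_{ij}/V_j,\qquad q_{ij}=B_{ij}\lambda(i,j)/\lambda_i .$$

For absolute constants $0<c_1<1<c_2$, arcs between adjacent words have $c_1B\le q_{ij}\le B$. Other arcs between words have $q_{ij}\le c_2$. Root arcs have $q_{0j}\le1$, and $q_{01}\ge c_1$.

All sentences have the same scores, so the first E-step gives them the same tree $z$. Set aside one root arc of $z$. Let $s$ count the remaining arcs that do not join adjacent words. Comparison with the chain $0\to1\to\cdots\to n$ gives $B^{n-1-s}c_2^s\ge c_1^nB^{n-1}$, so $s=O(n/\sqrt{\ln n})$.

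After the M-step, $z$ is the only tree of positive weight, and the algorithm has converged. Apart from the common factor $1/\prod_jV_j$, each sentence has weight at most $B^nn^{3s/2}=n^{o(n)}$. The spiral, with its own relative frequencies, has weight equal to the product of its $B_{ij}$. That product is at least $n^{3n/2}e^{-O(n)}$. □

This is consistent with Cohen and Smith's analysis, which concerns a particular worst-case bound over whole derivations. What matters in Lemma 7 is the weight of each arc, and a uniform tree gives long arcs too little.

## 7 Initialization for Non-Projective Trees

We now allow all trees. The initializer solves a linear program and rounds its solution with exponential random variables.

### 7.1 Arborescences with Random Costs

Let $G$ be a rooted directed multigraph with $m$ non-root nodes. An *arborescence* is a spanning tree directed away from the root. Let $\mathcal P(G)$ be the set of nonnegative arc vectors $\mu$ in which mass exactly 1 enters each non-root node, no mass enters the root, and mass at least 1 enters each nonempty set of non-root nodes.

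This polytope contains the indicator vector of every arborescence. Its constraints can be separated by minimum-cut computations.

**Lemma 10.** *Let $\mu\in\mathcal P(G)$, and delete the arcs with $\mu_e=0$. Let $a_e$ be real costs, and let $\tau_e$ be independent exponential variables with rates $\mu_e$. Then, with $T$ ranging over arborescences,*

$$\mathbb E\min_T\sum_{e\in T}(a_e+\tau_e)\le\sum_e\mu_ea_e+2m .$$

*Proof.* Adding a constant to every $a_e$ changes both sides equally, so assume $a_e\ge0$.

Run the primal-dual arborescence algorithm (Edmonds, 1967; Fulkerson, 1974). It maintains selected arcs and dual values $\pi_S\ge0$. The *load* of an arc $e$ is $L_e=\sum_{S:\,e\text{ enters }S}\pi_S$. Each step picks, by a fixed rule, a strongly connected component $S$ of the selected arcs that excludes the root and is entered by no selected arc. It raises $\pi_S$ until some entering arc has load equal to its cost, and selects that arc.

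When no such component remains, $\sum_S\pi_S$ equals the minimum cost. The chosen sets are distinct, and any two are nested or disjoint. So fewer than $2m$ arcs are selected. The cut constraints give

$$\sum_S\pi_S\le\sum_e\mu_eL_e\le\sum_e\mu_ea_e+\sum_e\mu_e(L_e-a_e)^+ .$$

Fix $e$ and all variables other than $\tau_e$. Let $\ell$ be the final load of $e$ in the run with $\tau_e=\infty$, taking $\ell=\infty$ if that run stalls. Put $s=(\ell-a_e)^+$.

The actual run agrees with that run until the load of $e$ reaches $a_e+\tau_e$. Almost surely, therefore, $e$ is selected exactly when $\tau_e<s$, and $(L_e-a_e)^+=\min(\tau_e,s)$. For an exponential variable,

$$\mu_e\,\mathbb E\min(\tau_e,s)=\Pr[\tau_e<s].$$

So $\mathbb E\sum_e\mu_e(L_e-a_e)^+$ is the expected number of selected arcs, which is below $2m$. □

### 7.2 Bounding the Objective

Repeated words make several arcs of a sentence share a parameter, whereas Lemma 10 requires independence. We remove this difficulty by splitting each sentence into graphs whose arcs are labeled by pairs $(h,c)$.

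- The *type graph* has root $\diamond$ and one node for each word type in the sentence. It has an arc labeled $(h,c)$ from each node $h$ to each other non-root node $c$.
- Each occurrence of a type $c$ after its first gets its own graph, with a root and one other node. These are joined by one arc labeled $(h,c)$ for each type $h$ in the sentence, including $c$ and $\diamond$.

Within each graph the labels are distinct. Over the whole corpus, the graphs have $N$ non-root nodes.

**Lemma 11.** *Give an arc labeled $(h,c)$ weight $\theta(c\mid h)$. The maximum weight of a tree on a sentence is the product of the maximum arborescence weights of its graphs.*

*Proof.* Given arborescences, realize the one in the type graph on first occurrences. Attach each later occurrence as a leaf to the first occurrence of its chosen head type. This tree has the required weight.

Conversely, given a tree, choose a token of least depth from each type. The parent of that token has a type whose least depth is smaller. The arcs into the chosen tokens therefore form an arborescence of the type graph. Each remaining token of type $c$ supplies an arc for one of the extra graphs of $c$. □

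Let $\Pi=\{a/b:1\le a\le b\le N\}$. An *item* is a triple $\iota=(h,c,p)$ with $p\in\Pi$. In each graph, replace an arc labeled $(h,c)$ by parallel arcs, one for each item $(h,c,p)$. Write $\iota(e)=(h_e,c_e,p_e)$ for the item of arc $e$.

The initializer, **ClockInit**, has three steps.

1. Solve the following linear program, and call its value LP:

$$\begin{aligned}\text{maximize}\quad&\sum_G\sum_{e\in G}\mu^G_e\ln p_e\\ \text{subject to}\quad&\mu^G\in\mathcal P(G),\qquad \mu^G_e\le y_{\iota(e)},\qquad y\ge0,\\ &\sum_{c,p}p\,y_{(h,c,p)}\le1\quad\text{for every }h.\end{aligned}$$

2. For each item $\iota=(h,c,p)$, draw an independent exponential variable $E_\iota$ of rate 1. Set $W_\iota=p\exp(-E_\iota/(2y_\iota))$, or $W_\iota=0$ if $y_\iota=0$.
3. Set $Z_h=\sum_{c,p}W_{(h,c,p)}$ and $\theta(c\mid h)=\sum_pW_{(h,c,p)}/Z_h$. If $Z_h=0$, choose $\theta(\cdot\mid h)$ arbitrarily.

Some optimal $\theta^*$ consists of relative frequencies, so its positive entries lie in $\Pi$. Set $y=1$ on the corresponding items and take the best arborescence in each graph. By Lemma 11, this feasible solution shows that $\mathrm{LP}\ge\ln\mathrm{OPT}$.

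**Lemma 12.** *The output of* ClockInit *satisfies*

$$\mathbb E\max_{\boldsymbol z}\ln\mathcal L(\theta,\boldsymbol z)\ge\mathrm{LP}-(2+\ln6)N .$$

*Proof.* We have $W_\iota\le1$ and $\mathbb EW_\iota=2py_\iota/(2y_\iota+1)\le2py_\iota$. Hence $\mathbb EZ_h\le2$.

Fix a graph with $m$ non-root nodes, and keep only its arcs with $\mu_e>0$. Their items are distinct, so the variables $\tau_e=E_{\iota(e)}/\mu_e$ are independent exponentials with rates $\mu_e$. Since $\mu_e\le y_{\iota(e)}$,

$$\ln\theta(c_e\mid h_e)\ge\ln p_e-\frac{\tau_e}2-\ln Z_{h_e}=(\ln p_e-\tau_e)-\ln\big(Z_{h_e}e^{-\tau_e/2}\big).$$

Let $T$ maximize $\sum_{e\in T}(\ln p_e-\tau_e)$. By Lemma 10, this maximum has expectation at least $\sum_e\mu_e\ln p_e-2m$.

For the other term, $Z_{h_e}\le1+(Z_{h_e}-W_{\iota(e)})$. The right side is independent of $\tau_e$ and has mean at most 3. Also $\mathbb Ee^{-\tau_e/2}\le2\mu_e$ and $\sum_e\mu_e=m$. Two applications of Jensen's inequality give

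$$\mathbb E\sum_{e\in T}\ln\big(Z_{h_e}e^{-\tau_e/2}\big)\le m\ln\Big(\frac1m\sum_{e}\mathbb E\big[Z_{h_e}e^{-\tau_e/2}\big]\Big)\le m\ln6 .$$

Sum over the graphs and apply Lemma 11. □

**Theorem 13.** *Non-projective* DepViterbiTrain *has a 45-competitive initializer that runs in expected polynomial time, with no bound on sentence length or vocabulary size.*

*Proof.* The ellipsoid method solves the linear program in polynomial time (Grötschel et al., 1988). The deficit $\mathrm{LP}-\max_{\boldsymbol z}\ln\mathcal L(\theta,\boldsymbol z)$ is nonnegative, and by Lemma 12 its mean is below $3.792N$. By Markov's inequality, it is at most $3.8N$ with probability above $0.002$.

One E-step computes the deficit, so we repeat steps 2 and 3 until this happens. Since $\ln45>3.806$, the remaining slack absorbs the error of working with polynomially many bits. □

The value LP also bounds the distance from the optimum of any solution found later.

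### 7.3 Marginal Likelihood

For positive arc weights $w$ on $G$, define

$$Z(w)=\sum_T\prod_{e\in T}w_e,\qquad \Psi(w)=\max_{\mu\in\mathcal P(G)}\sum_e\mu_e\ln\frac{w_e}{\mu_e}.$$

**Lemma 14.** $\ \Psi(w)-m\ln(2e)\le\ln Z(w)\le\Psi(w)$.

*Proof.* Draw $T$ with probability proportional to its weight, and let $\mu$ be its arc marginals. Then $\ln Z=\sum_e\mu_e\ln w_e+H(T)$, where $H$ is entropy. A tree is determined by the arc entering each node, so subadditivity gives $H(T)\le\sum_e\mu_e\ln(1/\mu_e)$. This proves the upper bound.

For the lower bound, let $\mu$ attain $\Psi$. Apply Lemma 10 with $a_e=-2\ln(w_e/\mu_e)$, and then Jensen's inequality:

$$\Psi-m\le\mathbb E\max_T\sum_{e\in T}\Big(\ln\frac{w_e}{\mu_e}-\frac{\tau_e}2\Big)\le\ln\sum_T\prod_{e\in T}\frac{w_e}{\mu_e}\,\mathbb Ee^{-\tau_e/2}\le\ln(2^mZ).\qquad\square$$

**Theorem 15.** *Non-projective* DepMarginalTrain *has a deterministic polynomial-time 5.5-competitive algorithm.*

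*Proof.* For each sentence, use the graph of all possible arcs between positions. Maximize

$$\sum_x\sum_{i\to j}\mu^x_{ij}\ln\frac{\theta(x_j\mid x_i)}{\mu^x_{ij}}$$

over $\theta$ and the arborescence polytopes. This function is jointly concave. Require $\theta\ge\epsilon/|\Sigma|$, which lowers the maximum by at most $N\ln(1/(1-\epsilon))$. The ellipsoid method solves the resulting problem to additive error $\epsilon$.

By Lemma 14, the unrestricted maximum is at least $\ln\max\mathcal M$. The same lemma shows that the returned $\theta$ has $\ln\mathcal M(\theta)$ at least the returned value minus $N\ln(2e)$. Since $2e<5.5$, a small constant $\epsilon$ suffices. □

Suppose attachments are also conditioned on one of $r$ contexts determined by the tree, such as the two directions. Averaging over the contexts, as in Eq. 5, shows that Theorems 13 and 15 hold with their ratios multiplied by $r$.

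## 8 Related Work

The closest work is Cohen and Smith (2010), whose comparison with $k$-means++ (Arthur and Vassilvitskii, 2007) prompted our question. Cohen and Smith (2012) prove further hardness results for empirical risk minimization with grammars. Abe and Warmuth (1992) show that the likelihood of a length-$N$ string under probabilistic automata is hard to approximate within $2^{N^{1-\epsilon}}$. Measured per symbol, that gap tends to 1, whereas the gap in Theorem 5 is nearly linear in the sentence length.

Several papers seek better optima for dependency models. Gimpel and Smith (2012) use concave models to initialize the DMV and evaluate them experimentally. Gormley and Eisner (2013) use relaxations inside branch-and-bound, which gives certificates but no polynomial running time. Grave and Elhadad (2015) study a convex discriminative objective. Harvey et al. (2017) minimize the number of dependency rules needed to parse a corpus. We know of no earlier polynomial-time algorithm with a constant per-word guarantee for Problem 1 or Problem 3.

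Minimum-entropy set cover can be approximated within an additive constant (Halperin and Karp, 2005; Cardinal et al., 2008). It corresponds to a single multinomial and no tree constraint, and is the nearest precedent for Theorem 13.

Several of our techniques come from elsewhere. Lemma 3 follows the influence decoding of Khot et al. (2007) and Dinur et al. (2009). Lemma 10 is an arborescence analogue of the inequality of Dyer et al. (1986) for linear programs with random costs. Rounding with exponential clocks appears in Buchbinder et al. (2013). Anari et al. (2018) prove that entropy relaxations count common bases of two matroids within a factor exponential in the rank. Lemma 14 is a bound of that kind, and its proof uses the link between random perturbations and partition functions (Hazan and Jaakkola, 2012).

McDonald and Satta (2007) showed that dropping projectivity makes parsing with higher-order models NP-hard. For approximate unsupervised training of arc-factored models, our results show that dropping it makes the problem easier.

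## 9 Conclusion

Unless P = NP, the best polynomial-time competitive ratio for training projective dependency grammars is $n$ up to polylogarithmic factors. Harmonic initialization attains it, and uniform initialization over trees does not. For non-projective grammars, a constant ratio is achievable on every corpus.

These results concern likelihood and imply no bound on attachment accuracy. The hardness proof uses a growing vocabulary, and its running time is polynomial for each fixed $n$. The exact logarithmic factors in the projective case and the best constant in the non-projective case remain open.

## References

N. Abe and M. Warmuth. 1992. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9.

N. Anari, S. Oveis Gharan, and C. Vinzant. 2018. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *Proc. of FOCS*.

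D. Arthur and S. Vassilvitskii. 2007. k-means++: The advantages of careful seeding. In *Proc. of SODA*.

N. Buchbinder, J. Naor, and R. Schwartz. 2013. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. of STOC*.

J. Cardinal, S. Fiorini, and G. Joret. 2008. Tight results on minimum entropy set cover. *Algorithmica*, 51.

S. B. Cohen and N. A. Smith. 2010. Viterbi training for PCFGs: Hardness results and competitiveness of uniform initialization. In *Proc. of ACL*.

S. B. Cohen and N. A. Smith. 2012. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3).

I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. 2018. Towards a proof of the 2-to-1 games conjecture? In *Proc. of STOC*.

I. Dinur, E. Mossel, and O. Regev. 2009. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 39(3).

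M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. 1986. On linear programs with random costs. *Mathematical Programming*, 35.

J. Edmonds. 1967. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B.

D. R. Fulkerson. 1974. Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, 6.

K. Gimpel and N. A. Smith. 2012. Concavity and initialization for unsupervised dependency parsing. In *Proc. of NAACL*.

M. R. Gormley and J. Eisner. 2013. Nonconvex global optimization for latent-variable models. In *Proc. of ACL*.

E. Grave and N. Elhadad. 2015. A convex and feature-rich discriminative approach to dependency grammar induction. In *Proc. of ACL*.

M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

E. Halperin and R. M. Karp. 2005. The minimum-entropy set cover problem. *Theoretical Computer Science*, 348.

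N. Harvey, V. Mirrokni, D. Karger, V. Savova, and L. Peshkin. 2017. Matroids hitting sets and unsupervised dependency grammar induction. arXiv:1705.08992.

T. Hazan and T. Jaakkola. 2012. On the partition function and random maximum a-posteriori perturbations. In *Proc. of ICML*.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1).

S. Khot, D. Minzer, and M. Safra. 2023. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1).

D. Klein and C. D. Manning. 2004. Corpus-based induction of syntactic structure: Models of dependency and constituency. In *Proc. of ACL*.

R. McDonald and G. Satta. 2007. On the complexity of non-projective data-driven dependency parsing. In *Proc. of IWPT*.

E. Mossel. 2010. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19. arXiv:math/0703683.

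M. Noy. 1998. Enumeration of noncrossing trees on a circle. *Discrete Mathematics*, 180.

R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

M. A. Paskin. 2001. Grammatical bigrams. In *Advances in NIPS*.

V. I. Spitkovsky, H. Alshawi, D. Jurafsky, and C. D. Manning. 2010. Viterbi training improves unsupervised dependency parsing. In *Proc. of CoNLL*.
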